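\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\IF}{\textsc{if}}
\newcommand{\Qex}{Q_{\textsc{ex}}}
\newcommand{\rex}{r_{\textsc{ex}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Likelihood estimators with exactly Gaussian noise for state-space models with known stability bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual guidelines for tuning the pseudo-marginal algorithm suppose that the error of the log-likelihood estimator is Gaussian, with a law that does not depend on the parameter. For particle filters this holds only in a limit. We construct an unbiased likelihood estimator for which it holds exactly, for any number $T$ of observations and any prescribed error variance $\sigma^2$. The estimator needs simulations of the latent transitions, evaluations of the observation densities, and known stability bounds for the model, which can hold on unbounded state spaces. If the bounds are uniform in time and $\sigma\leq1$, it uses $O(T^2/\sigma^2)$ simulations on average. This is the order of an ordinary particle filter, although the constant is much larger. No method with only simulation access to the transitions has a better worst-case order, and some prior bound is necessary. For these models we obtain exact confidence intervals for the log-likelihood, positive unbiased estimators of every real power of the likelihood, and an exact Markov chain whose spectral gap is within a universal factor of that of the Metropolis--Hastings chain using the true likelihood.
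\end{abstract}

\noindent\textit{Keywords:} Bernoulli factory, Exact simulation, Intractable likelihood, Particle filter, Pseudo-marginal algorithm, State-space model.

\section{Introduction}

A Metropolis--Hastings algorithm still targets the correct posterior when the likelihood is replaced by a non-negative unbiased estimate \citep{Lin,Beaumont,AR}. This pseudo-marginal approach is widely used for state-space models, where the estimate is supplied by a particle filter \citep{ADH}.

Its quantitative theory rests on an idealization. \citet{Pitt}, \citet{DPDK} and \citet{STRR} obtain their numerical guidelines by taking the error of the log-likelihood estimator to be Gaussian, with the same variance at every parameter value. \citet{DPDK} point out that the estimators used in practice do not meet this description. Later work justifies it as the number $T$ of observations grows: \citet{BDD} prove a log-normal limit for the particle filter, and \citet{Schmon} prove weak convergence of the pseudo-marginal chain to the idealized chain. However, weak limits do not control the tails of the error, and these tails govern both the asymptotic variance and the rate of convergence of the chain \citep{AV,Sherlock}. Nor does a limit theorem validate, at finite $T$, methods whose correctness depends on the error being Gaussian, such as the penalty method of \citet{CD}.

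Estimators with a known error law exist in simpler settings. \citet{Huber17} estimates the mean of independent Bernoulli variables with an inverse gamma relative error. \citet{GHM} and \citet{HS} obtain Poisson laws for estimators of normalizing constants, given perfect samples from a family of intermediate distributions. For state-space models, a suitably tuned algorithm of \citet{LDL} produces one perfect sample at cost $O(T^2)$. Using it within Huber's estimator, for each of the $T$ factors of the likelihood, would give a known non-Gaussian error of variance $\sigma^2$ at a cost of order $T^4/\sigma^2$. Bernoulli factories \citep{KO,NP}, and the theory of exact reproduction of statistical experiments \citep{LL}, transform independent copies of a fixed input. They do not directly help here, because the range of a particle estimate can be exponentially large in $T$.

This article shows that the idealization can be realized exactly at the order of cost of the particle filter itself. We assume known bounds on how much the likelihood of the remaining observations varies with the current state. Theorem~\ref{th:main} then gives an unbiased likelihood estimator whose logarithmic error is exactly $\mathcal N(-\sigma^2/2,\sigma^2)$, for any chosen $\sigma$. If the bounds are uniform in time and $\sigma\leq1$, its expected cost is $O(T^2/\sigma^2)$. No transition density, coupling or pilot run is needed. Theorem~\ref{th:lift} extends the result to weights that can vanish and to unbounded state spaces, under a small set condition with known constants. Theorem~\ref{th:lower} shows that the order in $T$ and $\sigma$ is optimal in the worst case when the transitions can only be simulated. For these models, the analysis of \citet{DPDK} thus describes an implementable algorithm, and every procedure designed for Gaussian noise becomes exact. Our constants are large, so the contribution concerns what can be computed and at what order of cost.

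\section{Estimated likelihoods and the Gaussian noise model}\label{sec:setting}

Let $\pi(\theta)\propto p(y\mid\theta)p(\theta)$ be the posterior density and $q(\theta,\vartheta)$ a proposal density. We write $\Qex$ for the Metropolis--Hastings kernel, which accepts a proposal with probability $\min\{1,\rex(\theta,\vartheta)\}$, where
\[
\rex(\theta,\vartheta)=\frac{p(y\mid\vartheta)p(\vartheta)q(\vartheta,\theta)}{p(y\mid\theta)p(\theta)q(\theta,\vartheta)}.
\]
The pseudo-marginal algorithm substitutes an unbiased estimate $\exp\{Y(\theta)\}$ for $p(y\mid\theta)$, and keeps the estimate at the current point until a proposal is accepted.

For $v>0$, let $k_v$ be the $\mathcal N(-v/2,v)$ density. Each occurrence of the symbol $Z_v$ denotes a new, independent variable with this density. Thus $\E\{\exp(Z_v)\}=1$, and $Z_u+Z_v$ has the law of $Z_{u+v}$. The two noise assumptions of \citet{DPDK} together say that
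\begin{equation}\label{eq:model}
Y(\theta)-\log p(y\mid\theta)\sim k_{\sigma^2}\qquad\text{for every }\theta .
\end{equation}

Our aim is to construct such a $Y(\theta)$, so we now fix $\theta$ and omit it. Consider a Markov chain on a measurable space $\X$, with $X_0=x_0$ and $X_t\sim M_t(X_{t-1},\cdot)$. A random initial state is obtained by letting $M_1$ ignore its argument. Let $g_t(x)\geq0$ be the density of the $t$th observation given $X_t=x$. The likelihood is
\[
L=\E\Big\{\prod_{t=1}^Tg_t(X_t)\Big\}.
\]
An algorithm may request fresh draws from $M_t(x,\cdot)$ for any $t$ and $x$, evaluate the $g_t$, generate variables with known laws, and compute with real numbers. Its \emph{cost} is the number of draws requested. Our upper bounds also hold for the number of evaluations of the $g_t$.

We write $\mu(f)=\int f\,\rd\mu$ and $M_tf(x)=\int M_t(x,\rd x')f(x')$. The likelihood of the observations from time $t$ onwards, given $X_t=x$, is $\beta_t(x)$, where
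\[
\beta_T=g_T,\qquad \beta_t=g_t\,M_{t+1}\beta_{t+1}\quad(t<T).
\]
In particular $L=M_1\beta_1(x_0)$. The functions $\beta_t$ are intractable, and we assume only that their variation is bounded.

\begin{assumption}\label{as:ratio}
There are known constants $B_1,\ldots,B_T\geq1$ such that $0<\beta_t(x)\leq B_t\,\beta_t(x')<\infty$ for all $t$ and all $x,x'\in\X$.
\end{assumption}

This follows from the strong mixing conditions that are customary in the analysis of particle filters \citep{DM}. If $M_t(x,\cdot)\leq DM_t(x',\cdot)$ and $0<g_t(x)\leq D_tg_t(x')$ for all $t,x,x'$, we can take $B_t=DD_t$. Other sufficient conditions appear in Sections~\ref{sec:lift} and~\ref{sec:app}.

\section{Main results}

\subsection{Outline}

The particle estimate of $L$ is the last term of a martingale which starts at $L$ and has small relative increments. As in Lindeberg's proof of the central limit theorem, we exchange these increments, one at a time, for small parts of a Gaussian variable. We show that each exchange can be made exact by taking a correcting branch with a small, known probability. The correction requires exactly Gaussian estimates of several intractable quantities, but all of these are likelihoods of the same model, restarted from the current particles. The algorithm can therefore obtain them by calling itself. With a number of particles proportional to $T/\sigma^2$, the tree of calls is subcritical.

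The martingale is standard in the study of particle filters \citep{DM}, and subcritical recursion is a known device in perfect simulation; see, for example, \citet{AJ}. Gaussian variables with unknown centres are also manipulated by \citet{CCLZ}, in work on Hamiltonian Monte Carlo. The proofs of Lemmas~\ref{lem:mart}--\ref{lem:ratio} and Theorem~\ref{th:main} are in Appendix~1, and the remaining proofs are in Appendix~2.

\subsection{Martingale representation of the particle filter}

Suppose that Assumption~\ref{as:ratio} holds. A \emph{task} is a pair $(t,\mu)$, where $1\leq t\leq T$ and $\mu$ is a known finite mixture of point masses and of laws $M_t(x,\cdot)$. Its \emph{value} is $\mu(\beta_t)$. A draw from $\mu$ costs at most one simulation. The likelihood is the value of the task $\{1,M_1(x_0,\cdot)\}$.

The particle filter for the task $(t,\mu)$ starts from $\mu_t=\mu$ and $\Gamma_t=1$. For $s=t,\ldots,T$, it draws $X_s^1,\ldots,X_s^{N_s}$ independently from $\mu_s$ and sets
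\[
\Gamma_{s+1}=\frac{\Gamma_s}{N_s}\sum_{i=1}^{N_s}g_s(X_s^i),\qquad
\mu_{s+1}=\frac{\sum_ig_s(X_s^i)M_{s+1}(X_s^i,\cdot)}{\sum_ig_s(X_s^i)},
\]
where $\mu_{s+1}$ is needed only for $s<T$. Its output is $\Gamma_{T+1}$. Number the $n=N_t+\cdots+N_T$ particles in the order in which they are drawn, and define
\[
\nu_{s,i}=\frac1{N_s}\Big\{\sum_{l=1}^i\delta_{X_s^l}+(N_s-i)\mu_s\Big\},\qquad 0\leq i\leq N_s .
\]
Put $L_0=\mu(\beta_t)$, and put $L_j=\Gamma_s\nu_{s,i}(\beta_s)$ when the $j$th particle is $X_s^i$.

\begin{lemma}\label{lem:mart}
We have $L_n=\Gamma_{T+1}$. If the $j$th particle is $X_s^i$, then $L_{j-1}=\Gamma_s\nu_{s,i-1}(\beta_s)$ and $L_j=L_{j-1}(1+\xi_j)$, where
\begin{equation}\label{eq:xi}
\xi_j=\frac1{N_s}\left\{\frac{\beta_s(X_s^i)}{\nu_{s,i-1}(\beta_s)}-\frac{\mu_s(\beta_s)}{\nu_{s,i-1}(\beta_s)}\right\}.
\end{equation}
Both ratios in \eqref{eq:xi} lie in $(0,B_s]$, and $\xi_j$ has mean zero given the first $j-1$ particles.
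\end{lemma}

The three intractable quantities in \eqref{eq:xi} are the values of the tasks $(s,\delta_{X_s^i})$, $(s,\mu_s)$ and $(s,\nu_{s,i-1})$. The small factor $1/N_s$ is known. Hence $\xi_j$ can be estimated on its own scale from estimates of these values that have only constant relative accuracy.

\subsection{Absorbing one increment into Gaussian noise}

A small non-Gaussian increment cannot be completed to a Gaussian variable by adding independent noise. The next lemma shows that it can be completed if we also allow a rare alternative branch.

\begin{lemma}\label{lem:split}
Let $0<a\leq1$, $0<\epsilon<1$ and $\eta>0$ satisfy $640\eta^2\leq\epsilon a$. For $|x|\leq\eta$, define
\[
\rho_x(z)=\frac1\epsilon\Big(k_{a(1+\epsilon)}(z)-(1-\epsilon)\big[k_a\{z-\log(1+x)\}+xk_a'(z)\big]\Big).
\]
\begin{enumerate}
\item[(i)] The function $\rho_x$ is a probability density.
\item[(ii)] If $\xi$ is a random variable with $\E(\xi)=0$ and $|\xi|\leq\eta$, then
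\[
k_{a(1+\epsilon)}(z)=(1-\epsilon)\,\E\big[k_a\{z-\log(1+\xi)\}\big]+\epsilon\,\E\{\rho_\xi(z)\}.
\]
\item[(iii)] One can sample from $\rho_x$ without knowing $x$, given independent copies of any variable $U$ with $\E(U)=x$ and $|U|\leq\eta$. The expected number of copies used is six.
\end{enumerate}
\end{lemma}

The probability $\epsilon$ can be quadratic in the size of the increment. This is what allows us to sum it over all the particles. Part (iii) requires a bounded unbiased estimate of the increment, which the following lemma extracts from Gaussian estimates.

\begin{lemma}\label{lem:ratio}
Let $A,A'>0$ and $A/A'\leq B$. Draw $\Omega$ from the density $(2/\pi)(1+\omega^2)^{-2}$ and put $u=1/(1+\Omega^2)$. Given $\Omega$, let $Y-\log A$ and $Y'-\log A'$ be independent with density $k_u$. Then
\[
V=2B\exp(u\Omega^2)\cos\{\Omega(Y-Y'-\log B)-2\arctan\Omega\}
\]
satisfies $\E(V)=A/A'$ and $|V|\leq2eB$. Moreover, $u\leq1$ and $\E(1/u)=2$.
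\end{lemma}

\subsection{The recursive estimator}

We now define an algorithm $\A(t,\mu,v)$, for a task $(t,\mu)$ and a variance $0<v\leq1$. Let $S=B_1+\cdots+B_T$ and $c=5\times10^7$, and set
\begin{equation}\label{eq:par}
N_s=\Big\lceil\frac{cSB_s}{v}\Big\rceil,\quad a=\frac v3,\quad \eta=\frac{11v}{cS},\quad \epsilon=\frac{640\eta^2}{a},\quad v_j=v-j\epsilon a .
\end{equation}
Since $T\leq S$, these choices give
\begin{equation}\label{eq:small}
n\leq\frac{2cS^2}{v},\qquad n\epsilon\leq\frac{464640}{c}<\frac1{102}.
\end{equation}
In particular $v_j>2a$ for $0\leq j\leq n$. Every recursive call below uses fresh randomness.

\medskip
\noindent\textbf{Algorithm} $\A(t,\mu,v)$. Draw $J\geq1$ with $\mathrm{pr}(J=j)=\epsilon(1-\epsilon)^{j-1}$.
\begin{enumerate}
\item If $J>n$, run the particle filter for $(t,\mu)$ and return $\log\Gamma_{T+1}+Z_{v_n}$.
\item If $J\leq n$, run the filter until its $J$th particle, say $X_s^i$, has been drawn. Put $\nu=\nu_{s,i-1}$.
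\begin{enumerate}
\item Obtain $Y^\ast$ from $\A(s,\nu,a)$.
\item Draw $R$ from $\rho_{\xi_J}$ by Lemma~\ref{lem:split}(iii). Each copy of $U$ has the form $(V_1-V_2)/N_s$, where $V_1$ and $V_2$ estimate the two ratios in \eqref{eq:xi} by Lemma~\ref{lem:ratio}, with $B=B_s$. The Gaussian variables in that lemma are obtained from calls to $\A(s,\delta_{X_s^i},u)$, $\A(s,\mu_s,u)$ and $\A(s,\nu,u)$.
\item Return $\log\Gamma_s+Y^\ast+R+Z_{v_J-2a}$.
\end{enumerate}
\end{enumerate}

For $\sigma\leq1$, let $Y$ be the output of $\A\{1,M_1(x_0,\cdot),\sigma^2\}$. For $\sigma>1$, let $Y$ be the output for $\sigma=1$ plus $Z_{\sigma^2-1}$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:ratio}, for every $\sigma>0$, the algorithm halts almost surely and
\[
Y\sim\mathcal N(\log L-\sigma^2/2,\ \sigma^2).
\]
Its expected cost is at most $4c\,(B_1+\cdots+B_T)^2/\min(\sigma^2,1)$.
\end{theorem}

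\begin{remark}
With probability greater than $0.99$, the output is an ordinary particle estimate of $\log L$ plus independent Gaussian noise. The added noise accounts for most of the variance. The other branch removes all dependence of the error law on the model, including in the extreme tails.
\end{remark}

\subsection{Unbounded state spaces and vanishing weights}\label{sec:lift}

Assumption~\ref{as:ratio} fails when the weights can be zero, and it typically fails for autoregressions on $\mathbb R^m$. The next condition allows both. Write $K_t(x,A)=\int_AM_t(x,\rd x')g_t(x')$.

\begin{assumption}\label{as:small}
After division by known constants, $0\leq g_t\leq1$. There are known constants $0<\kappa\leq1$ and $D\geq1$, and a known measurable set $C$ containing $x_0$, such that for all $t$, all $x\in\X$, all $x'\in C$ and all measurable $A$,
\begin{enumerate}
\item[(i)] $K_t(x',C)\geq\kappa$;
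\item[(ii)] $K_t(x,A)\leq DK_t(x',A)+\kappa/4$;
\item[(iii)] $K_t(x,\X)\leq DK_t(x,C)+\kappa/4$.
\end{enumerate}
\end{assumption}

The terms $\kappa/4$ exempt states and transitions that receive little weight. Related small set conditions are used by \citet{Whiteley} to prove stability of particle filters.

\begin{theorem}\label{th:lift}
Under Assumption~\ref{as:small}, for every $\sigma>0$, there is an algorithm which halts almost surely and returns $Y\sim\mathcal N(\log L-\sigma^2/2,\sigma^2)$. Its expected cost is at most $c'D^8\kappa^{-3}T^2/\min(\sigma^2,1)$, where $c'$ is an absolute constant.
\end{theorem}

The proof replaces each particle by a weighted pair of points, one of which always lies in $C$. The pairs form a new model which has the same likelihood and satisfies Assumption~\ref{as:ratio}.

\subsection{Lower bounds on the cost}

The next result applies to every algorithm with the access described in Section~\ref{sec:setting}. Call such an algorithm \emph{exact} for a class of models if, for each model in the class, it halts almost surely with output law $\mathcal N(\log L-\sigma^2/2,\sigma^2)$.

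\begin{theorem}\label{th:lower}
Fix $T\geq1$ and $\sigma>0$, and take $g_t(x)=x$.
\begin{enumerate}
\item[(i)] Let $B\geq2$ and $\X=[1,B]$. An algorithm that is exact for all models satisfying Assumption~\ref{as:ratio} with $B_t=B$ has expected cost at least $(B-1)T^2/(13\sigma^2)$ for one of them.
\item[(ii)] Let $\X=[1,\infty)$. No algorithm is exact for all models in which the $X_t$ are independent with a common, finitely supported law.
\end{enumerate}
\end{theorem}

For fixed $B\geq2$ and $\sigma\leq1$, the optimal worst-case cost therefore has order $T^2/\sigma^2$. Part (ii) shows that prior bounds cannot simply be omitted. Part (i), applied to a single observation, also explains why we work inside the filter. A method that sees only independent particle estimates, and knows only that they lie in $[1,B^T]$, needs exponentially many of them in the worst case.

\subsection{Consequences for Metropolis--Hastings algorithms}

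Two properties of the estimator follow at once from its law.

\begin{corollary}\label{cor:powers}
Under Assumption~\ref{as:ratio} or Assumption~\ref{as:small}, the interval with endpoints $Y+\sigma^2/2\pm z\sigma$ contains $\log L$ with probability exactly $2\Phi(z)-1$, where $z>0$ and $\Phi$ is the standard normal distribution function. For every real $\gamma$, the variable $\exp\{\gamma(Y+\sigma^2/2)-\gamma^2\sigma^2/2\}$ is a positive unbiased estimator of $L^\gamma$.
\end{corollary}

Now suppose that one of the two assumptions holds at every $\theta$, with the model and its bounds measurable in $\theta$. Then \eqref{eq:model} is satisfied. The inefficiency bounds of \citet{DPDK} consequently hold, under their ergodicity conditions, for the pseudo-marginal chain that uses $Y(\theta)$, with no approximation of the noise. If the stability bounds are uniform in $t$ and $\theta$, each estimate has expected cost $O(T^2)$ for fixed $\sigma$.

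Knowing the error law also allows us to discard the estimate at the current point. Let $P_\sigma$ be the kernel of the penalty method \citep{CD}. It proposes $\vartheta$ from $q(\theta,\cdot)$, draws new independent estimates $Y(\theta)$ and $Y(\vartheta)$, and accepts with probability
\[
\min\left[1,\ \exp\{Y(\vartheta)-Y(\theta)-\sigma^2\}\frac{p(\vartheta)q(\vartheta,\theta)}{p(\theta)q(\theta,\vartheta)}\right].
\]
For a $\pi$-reversible kernel $P$, let $\mathcal E(f,P)=\frac12\iint\pi(\rd\theta)P(\theta,\rd\vartheta)\{f(\theta)-f(\vartheta)\}^2$, and let $\gap(P)$ be the infimum of $\mathcal E(f,P)/\mathrm{var}_\pi(f)$ over non-constant $f\in L^2(\pi)$. Write $\IF(h,P)$ for the inefficiency, or integrated autocorrelation time, of $h$.

\begin{corollary}\label{cor:mh}
Suppose that Assumption~\ref{as:ratio} or Assumption~\ref{as:small} holds at every $\theta$, as above, and put $\varrho=2\Phi(-\sigma/\surd2)$. For every prior and proposal:
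\begin{enumerate}
\item[(i)] the kernel $P_\sigma$ is $\pi$-reversible and, for every non-constant $h\in L^2(\pi)$,
\[
\varrho\,\gap(\Qex)\leq\gap(P_\sigma)\leq\gap(\Qex),\qquad
\IF(h,P_\sigma)\leq\frac{1+\IF(h,\Qex)}{\varrho}-1;
\]
\item[(ii)] the chain of \citet{Barker}, which accepts with the intractable probability $\rex/(1+\rex)$, can be simulated exactly. On average, an iteration uses at most $5/2$ estimates with $\sigma^2=1/2$.
\end{enumerate}
\end{corollary}

Once \eqref{eq:model} is available, these statements follow by classical arguments. For $\sigma=1$ we have $\varrho>0.47$. The bound on $\IF(h,P_\sigma)$ is the expression in Theorem~1 of \citet{DPDK} without its last term, which arises from retaining the noise; the price is a second estimate at each iteration. \citet{GLR} simulate Barker's chain in other settings by means of a Bernoulli factory.

\begin{remark}
The ordinary pseudo-marginal chain satisfies no such bound on the gap, however many particles are used. Let the $X_t$ be independent and uniform on $\{1,2\}$ for every $\theta$, let $g_t(x)=x$, and propose from the prior, so that $\gap(\Qex)=1$. With $N$ particles, the largest estimate is $(4/3)^TL$. The states carrying this estimate have stationary probability $(4/3)^T2^{-NT}\leq2/3$, and proposals from them are accepted with probability $(3/4)^T$. The indicator of these states shows that the gap is at most $3(3/4)^T$, for every $N$.
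\end{remark}

\subsection{Discussion}

Our results concern a new estimator, and do not say that the ordinary particle filter satisfies \eqref{eq:model}. We have not optimized $c$, and the algorithm is not competitive with the constants given here. Its cost also depends on the stated bounds $B_t$, whereas the variance of an ordinary filter depends on the actual model. Some dependence of this kind is unavoidable, since the lower bound of Theorem~\ref{th:lower}(i) is proved at a model for which the ordinary filter has no error. When $B_t=B$, our upper bound is quadratic in $B$ and our lower bound is linear. We do not know the correct dependence.

\section{Applications}\label{sec:app}

\subsection{Autoregressions and stochastic volatility}

Assumption~\ref{as:small} holds for a broad class of nonlinear autoregressions.

\begin{proposition}\label{prop:ar}
Let $\X=\mathbb R^m$, let $C$ be the closed unit ball, and let $x_0\in C$. Suppose that $M_t(x,\rd x')=\psi\{x'-F(x)\}\rd x'$, where $\psi$ is a bounded, continuous, positive density and $F$ is measurable and bounded on $C$. Suppose that $\underline g\,\mathbb I_C\leq g_t\leq\overline g\leq1$ for all $t$, where $\underline g>0$ is a constant and $\overline g(x)\to0$ as $|x|\to\infty$. Then Assumption~\ref{as:small} holds, with constants determined by $\psi$, $\sup_C|F|$, $\underline g$ and $\overline g$.
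\end{proposition}

Consider the stochastic volatility model in which $X_0=0$, $X_t\sim\mathcal N(\theta_1+\theta_2X_{t-1},\theta_3^2)$, and the return $y_t$ is drawn from $\mathcal N\{0,\exp(X_t)\}$. Dividing the observation density by its maximum gives
\[
g_t(x)=\exp\{-(w+e^{-w}-1)/2\},\qquad w=x-\log y_t^2 .
\]
Suppose that $\theta$ ranges over a compact set on which $\theta_3>0$, and that $|\log y_t^2|\leq A$ for all $t$. The constants in the proof of Proposition~\ref{prop:ar} can then be chosen to depend only on this set and on $A$. Hence \eqref{eq:model} can be realized for $\sigma\leq1$ at expected cost $O(T^2/\sigma^2)$, uniformly in $\theta$. The same holds for a Gaussian autoregression observed with Gaussian noise of fixed variance, when the observations are bounded. The constants deteriorate as the range of the data grows, so we do not claim a quadratic cost for unbounded data sequences. We have not verified our assumptions for the two-factor diffusion studied by \citet{DPDK}.

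\subsection{Likelihoods with intractable normalizing constants}

Suppose that $p(y\mid\theta)=\exp\{-H_\theta(y)\}/L(\theta)$ with respect to a probability measure $\lambda_0$ that can be sampled, where $L(\theta)=\lambda_0(e^{-H_\theta})$ is intractable. A pseudo-marginal algorithm now requires an unbiased estimate of $1/L(\theta)$. \citet{Moller} obtain one from perfect draws from the model. \citet{Lyne} avoid perfect simulation, but their estimates can be negative; see \citet{JT} for general obstructions to positivity.

Fix $\theta$. Suppose that $\sup H_\theta-\inf H_\theta\leq T\log2$, and let $\lambda_t\propto\exp(-tH_\theta/T)\lambda_0$. As in annealed importance sampling \citep{Neal}, take $g_t=\exp(-H_\theta/T)$ and $M_1(x,\cdot)=\lambda_0$, and for $t\geq2$ let $M_t$ leave $\lambda_{t-1}$ invariant.

\begin{proposition}\label{prop:gibbs}
If $|M_t(x,A)-M_t(x',A)|\leq1/4$ for all $t,x,x',A$, then this model has likelihood $L(\theta)$ and satisfies Assumption~\ref{as:ratio} with $B_t=3$.
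\end{proposition}

The condition holds when $M_t$ runs a uniformly ergodic Markov chain for a fixed multiple of a known bound on its mixing time. By Corollary~\ref{cor:powers}, $\exp(-Y-\sigma^2)$ is then a positive unbiased estimator of $1/L(\theta)$. Its logarithmic error has density $k_{\sigma^2}$, and for $\sigma\leq1$ it uses $O(T^2/\sigma^2)$ applications of the kernels on average. Thus a known mixing bound suffices for pseudo-marginal inference with exactly Gaussian noise and no signed estimates. No perfect sampler has to be supplied.

\appendix
\section*{Appendix 1}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Since $\beta_T=g_T$, we have $L_n=\Gamma_{T+1}$. For $s<T$, the identity $\beta_s=g_sM_{s+1}\beta_{s+1}$ gives
\[
\Gamma_s\nu_{s,N_s}(\beta_s)=\Gamma_{s+1}\mu_{s+1}(\beta_{s+1})=\Gamma_{s+1}\nu_{s+1,0}(\beta_{s+1}).
\]
The formula for $L_{j-1}$ therefore holds when $i=1$ as well as when $i>1$. Equation \eqref{eq:xi} follows from $\nu_{s,i}-\nu_{s,i-1}=(\delta_{X_s^i}-\mu_s)/N_s$. By Assumption~\ref{as:ratio}, the ratio of any two averages of $\beta_s$ lies in $(0,B_s]$. Given the first $j-1$ particles, $\nu_{s,i-1}$ and $\mu_s$ are fixed and $X_s^i\sim\mu_s$, so $\xi_j$ has conditional mean zero.
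\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The function $\rho_x$ integrates to one because $k_a'$ integrates to zero. Part (ii) follows by taking expectations in its definition. It remains to prove positivity and part (iii).

Fix $z$, and put $\zeta=(z+a/2)/\surd a$ and $w=4\eta/\surd a$. Then $w^2\leq\epsilon/40$. With $\ell(x)=\log(1+x)$,
\[
\frac{k_a\{z-\ell(x)\}}{k_a(z)}=\exp\Big\{\frac{\zeta\ell(x)}{\surd a}-\frac{\ell(x)^2}{2a}\Big\}=\sum_{m\geq0}b_m(z)x^m,
\]
where the series converges for complex $|x|<1$. Here $b_0=1$ and $b_1=-k_a'/k_a$, so
\begin{equation}\label{eq:series}
\rho_x=\rho_0-\frac{1-\epsilon}{\epsilon}\,k_a\sum_{m\geq2}b_mx^m,\qquad
\epsilon\rho_0=k_{a(1+\epsilon)}-(1-\epsilon)k_a .
\end{equation}

We first bound the coefficients. Let $w\leq r\leq1$. On the circle $|x|=r\surd a/2\leq1/2$ we have $|\ell(x)|\leq2|x|=r\surd a$. Cauchy's estimate gives, for $m\geq2$,
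\[
|b_m|(2\eta)^m\leq(w/r)^2\exp(r|\zeta|+1/2).
\]
If $w|\zeta|\leq1$, take $r=1/\max(1,|\zeta|)$; the right side is then at most $5w^2(1+\zeta^2)$. If $w|\zeta|>1$, take $r=w$; it is then at most $\exp(3w^2\zeta^2/2)\leq\exp(5w^2\zeta^2)-1$. As $5w^2\leq\epsilon/8$, in both cases
\begin{equation}\label{eq:coef}
|b_m|(2\eta)^m\leq\exp\{\epsilon(1+\zeta^2)/8\}-1 .
\end{equation}

Next, $k_v(z)=(2\pi v)^{-1/2}\exp\{-z^2/(2v)-z/2-v/8\}$ and $\zeta^2\leq2z^2/a+1/2$. Hence
\begin{align*}
\log\frac{k_{a(1+\epsilon)}(z)}{(1-\epsilon)k_a(z)}
&=\frac{\epsilon z^2}{2a(1+\epsilon)}-\frac{\log(1+\epsilon)}2-\frac{\epsilon a}8-\log(1-\epsilon)\\
&\geq\epsilon\Big(\frac{z^2}{4a}+\frac38\Big)\geq\frac{\epsilon(1+\zeta^2)}8 .
\end{align*}
Thus $\rho_0$ is a strictly positive probability density. Together with \eqref{eq:coef}, this also shows that
\begin{equation}\label{eq:dom}
(1-\epsilon)k_a|b_m|(2\eta)^m\leq\epsilon\rho_0\qquad(m\geq2).
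\end{equation}

Draw $z$ from the known density $\rho_0$, and independently draw $m\geq2$ with probability $2^{1-m}$. Take $m$ new copies $U_1,\ldots,U_m$ of $U$, and put
\[
\Delta=-2^{m-1}\,\frac{(1-\epsilon)k_a(z)b_m(z)}{\epsilon\rho_0(z)}\,U_1\cdots U_m .
\]
By \eqref{eq:dom}, $|\Delta|\leq1/2$. By \eqref{eq:series}, $\E(1+\Delta\mid z)=\rho_x(z)/\rho_0(z)$. The choice $U=x$ shows that $\rho_x\geq\rho_0/2$, which proves (i).

For (iii), accept $z$ with probability $(1+\Delta)/2$, and repeat independently until a value is accepted. In one trial the accepted value has sub-probability density $\rho_x/2$. The output therefore has density $\rho_x$, and there are two trials on average. As $\E(m)=3$, Wald's identity gives six copies on average.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $E_1,\ldots,E_4$ be independent standard exponential variables. The density of $E_1+E_2+E_3-E_4$ is continuous and equals $e^x/8$ for $x\leq0$. Its characteristic function is
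\[
(1-\mathrm i\omega)^{-3}(1+\mathrm i\omega)^{-1}=(1+\omega^2)^{-2}\exp(2\mathrm i\arctan\omega).
\]
Fourier inversion gives $e^x=2\,\E\{\cos(\Omega x-2\arctan\Omega)\}$ for $x\leq0$.

Take $x=\log\{A/(BA')\}\leq0$. Given $\Omega$, we have $Y-Y'-\log B\sim\mathcal N(x,2u)$, so
\[
\E(V\mid\Omega)=2B\cos(\Omega x-2\arctan\Omega).
\]
Hence $\E(V)=Be^x=A/A'$. The bound on $|V|$ holds because $u\Omega^2\leq1$. Finally, $\E(1/u)=(2/\pi)\int(1+\omega^2)^{-1}\rd\omega=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We show that, for every task and every $v\leq1$, the call $\A(t,\mu,v)$ halts almost surely, has output distributed as $\log\mu(\beta_t)+Z_v$, and draws at most $4cS^2/v$ particles on average. Call $1/v$ the \emph{precision} of this call. Say that a call is answered \emph{correctly} if, conditionally on everything that precedes it, it halts almost surely and its output has the stated law.

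\emph{Step 1: one level of the recursion is exact.} Suppose that the calls made directly by $\A(t,\mu,v)$ are answered correctly. Condition on $J=j\leq n$ and on the first $j$ particles. By Lemmas~\ref{lem:mart} and~\ref{lem:ratio}, the copies of $U$ in step 2(b) are independent and have mean $\xi_j$, and
\[
|U|\leq4eB_s/N_s\leq\eta .
\]
In particular $|\xi_j|\leq\eta$. By Lemma~\ref{lem:split}(iii), step 2(b) halts and returns a variable $R_j$ with density $\rho_{\xi_j}$. It is conditionally independent of $\log\Gamma_s+Y^\ast$, which is distributed as $\log L_{j-1}+Z_a$. The output is thus distributed as $\log L_{j-1}+R_j+Z_{v_j-a}$.

For a bounded measurable function $f$, define
\[
F_j=\E\{f(\log L_j+Z_{v_j})\},\qquad G_j=\E\{f(\log L_{j-1}+R_j+Z_{v_j-a})\}.
\]
We have $v_{j-1}=a(1+\epsilon)+(v_j-a)$. Apply Lemma~\ref{lem:split}(ii) to the conditional law of $\xi_j$ given the first $j-1$ particles, convolve with $k_{v_j-a}$, and translate by $\log L_{j-1}$. This yields $F_{j-1}=(1-\epsilon)F_j+\epsilon G_j$, and hence
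\[
F_0=(1-\epsilon)^nF_n+\sum_{j=1}^n\epsilon(1-\epsilon)^{j-1}G_j .
\]
Since $J$ is independent of the particles, the right side is the expectation of $f$ at the output. The left side is $\E[f\{\log\mu(\beta_t)+Z_v\}]$. So $\A(t,\mu,v)$ is itself answered correctly.

\emph{Step 2: the precision contracts.} Keep the supposition of Step 1. One copy of $U$ uses four calls, whose total precision has mean $8$ by Lemma~\ref{lem:ratio}. Whether a copy is requested is decided before it is generated. Wald's identity therefore shows that the calls in step 2(b) have expected total precision $48$. Step 2(a) has precision $3/v$. By \eqref{eq:small}, the expected total precision of the direct calls is at most
\begin{equation}\label{eq:contract}
n\epsilon\Big(\frac3v+48\Big)\leq\frac1{102}\cdot\frac{51}v=\frac1{2v}.
\end{equation}

\emph{Step 3: removing the supposition.} Give the initial call depth $0$. Let $\A_d$ be the procedure in which every call of depth $d$ is answered, at no cost, by an oracle with the correct law. By Step 1 and induction on $d$, every call in $\A_d$ is answered correctly.

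Let $\Pi_l$ be the total precision of the calls of depth $l$ in $\A_d$. The occurrence and the arguments of a call are determined before its own randomness is generated. We may therefore apply \eqref{eq:contract} conditionally to each call of depth $l<d$ and sum, to get $\E(\Pi_{l+1})\leq\E(\Pi_l)/2$. Thus $\E(\Pi_l)\leq2^{-l}/v$ for $l\leq d$. Every call has precision at least one, so $\A_d$ reaches depth $d$ with probability at most $2^{-d}/v$.

Run $\A$ and $\A_d$ with the same randomness. They coincide unless $\A_d$ reaches depth $d$. Letting $d\to\infty$ shows that $\A$ halts almost surely and has the correct output law.

By \eqref{eq:small}, the number of particles drawn by a call, excluding those of its descendants, is at most $2cS^2$ times its precision. Hence $\A_d$ draws at most $2cS^2\sum_l2^{-l}/v\leq4cS^2/v$ particles on average. Almost surely, $\A_d$ coincides with $\A$ for all large $d$, so Fatou's lemma gives the same bound for $\A$.
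\end{proof}

\section*{Appendix 2}

\begin{proof}[Proof of Theorem~\ref{th:lift}]
We use the linear Bernoulli factory of \citet{Huber16}. Given known $k>1$ and $0<b<1$, and a coin whose unknown success probability $r$ satisfies $kr\leq1-b$, it simulates an event of probability $kr$ with at most $9.5k/b$ tosses on average. Taking $r=1-p$ and $k=1/(1-b)$ gives the following fact.
\begin{quote}
$(\ast)$ If $0<b\leq1/4$ and $p\geq2b$, an event of probability $(1-p)/(1-b)$ can be simulated from at most $13/b$ tosses, on average, of a coin with success probability $p$.
\end{quote}

\emph{Step 1: bounds on the future likelihood.} Let $f_T=1$ and $f_{t-1}=K_tf_t$, so that $L=f_0(x_0)$. Put $\overline f_t=\sup_\X f_t\leq1$ and $\underline f_t=\inf_Cf_t$. Condition (i) gives $\underline f_{t-1}\geq\kappa\underline f_t$, so all the $\underline f_t$ are positive. Integrating condition (ii) over the level sets of $f_t$ gives $\overline f_{t-1}\leq D\underline f_{t-1}+\kappa\overline f_t/4$. Therefore $\overline f_{t-1}/\underline f_{t-1}\leq D+\overline f_t/(4\underline f_t)$, and backward induction yields
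\begin{equation}\label{eq:future}
\overline f_t\leq2D\underline f_t\qquad(0\leq t\leq T).
\end{equation}

\emph{Step 2: a transition that keeps mass on $C$.} Put $\alpha=1/(4D)$, and let $\lambda$ be a known probability measure with at most two support points and $\lambda(C)\geq\alpha$. Define $p=\lambda K_t(\X)$ and $\lambda'=\lambda K_t/p$. Condition (i) gives $\lambda K_t(C)\geq\alpha\kappa$. Condition (iii) then gives
\[
p\leq D\,\lambda K_t(C)+\kappa/4\leq2D\,\lambda K_t(C).
\]
Hence $\alpha\kappa\leq p\leq1$ and $\lambda'(C)\geq2\alpha$.

Drawing $X$ from $\lambda M_t$ and accepting it with probability $g_t(X)$ provides a coin with success probability $p$. Accepted points have law $\lambda'$, and each costs at most $1/(\alpha\kappa)$ simulations on average. Put $b=\alpha\kappa/2$, and carry out the following steps with fresh draws.
\begin{enumerate}
\item[(a)] Use $(\ast)$ to set $W=b$ with probability $(1-p)/(1-b)$, and $W=1$ otherwise. Then $\E(W)=p$.
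\item[(b)] Draw $X'$ from $\lambda'(\cdot\mid C)$ by rejection from $\lambda'$.
\item[(c)] Use $(\ast)$, with $\lambda'(C)$ and $\alpha$ in place of $p$ and $b$, to simulate an event of probability $\lambda'(\X\setminus C)/(1-\alpha)$. If it occurs, draw $X''$ from $\lambda'(\cdot\mid\X\setminus C)$ by rejection. Otherwise put $X''=X'$.
\end{enumerate}
Let $\Lambda=\alpha\delta_{X'}+(1-\alpha)\delta_{X''}$. Then $\Lambda(C)\geq\alpha$ always, and $\E(\Lambda)=\lambda'$. As $W$ and $\Lambda$ are independent,
\begin{equation}\label{eq:liftmean}
\E(W\Lambda)=\lambda K_t .
\end{equation}
Step (a) uses at most $13/b$ simulations on average. Steps (b) and (c) use on average at most $1/(2\alpha)+13/\alpha+1/(1-\alpha)$ draws from $\lambda'$. The last term accounts for the rejection sampler in (c), which is run with probability $\lambda'(\X\setminus C)/(1-\alpha)$. The expected cost of the transition is thus at most an absolute constant times $D^2/\kappa$.

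\emph{Step 3: the new model.} Take $\{b,1\}\times C\times\X$ as state space. The state $(w,x',x'')$ has weight $w$ and represents the measure $\lambda=\alpha\delta_{x'}+(1-\alpha)\delta_{x''}$. It moves to $(W,X',X'')$ as in Step 2, and the initial state is $(1,x_0,x_0)$. By \eqref{eq:liftmean} and backward induction, the function $\beta_t$ of the new model equals $w\lambda(f_t)$, and its likelihood is $f_0(x_0)=L$. Moreover,
\[
b\alpha\underline f_t\leq w\lambda(f_t)\leq\overline f_t .
\]
By \eqref{eq:future}, Assumption~\ref{as:ratio} holds with $B_t=2D/(b\alpha)=64D^3/\kappa$. Apply Theorem~\ref{th:main} to the new model. The cost bound of Step 2 holds for each transition conditionally on the past, so multiplying the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In model $0$, let every transition return the state $1$, so that $\log L=0$. In model $1$, let every transition return a state $x>1$ with probability $p$, and the state $1$ otherwise. Its log-likelihood is $\ell=T\log\{1+p(x-1)\}$. Let $\tau$ be the cost of the algorithm, and let $\mathrm P_0$ and $\mathrm P_1$ be the two output laws.

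Run the algorithm on both models with the same internal randomness. Given the run on model $0$, the two runs agree with probability $(1-p)^\tau$. Hence, for every Borel set $A$,
\begin{equation}\label{eq:change}
\mathrm P_1(A)\geq\E_0\{\mathbb I_A(Y)(1-p)^\tau\}.
\end{equation}

For (i), take $x=B$ and $p=1/B$. Both models satisfy Assumption~\ref{as:ratio} with $B_t=B$, and $\ell\geq T\log(3/2)$. By \eqref{eq:change}, $(\rd\mathrm P_1/\rd\mathrm P_0)(Y)\geq\E_0\{(1-p)^\tau\mid Y\}$. The two laws are Gaussian with variance $\sigma^2$, and their means differ by $\ell$. Jensen's inequality therefore gives
\[
\frac{\ell^2}{2\sigma^2}=\E_0\Big\{\log\frac{\rd\mathrm P_0}{\rd\mathrm P_1}(Y)\Big\}\leq-\log(1-p)\,\E_0(\tau)\leq\frac{\E_0(\tau)}{B-1}.
\]
The claim follows because $\{\log(3/2)\}^2/2>1/13$.

For (ii), take $x=p^{-2}$ and $A=[-1,1]$, and let $p\to0$. Then $\ell\to\infty$, so the left side of \eqref{eq:change} tends to zero. As $\tau$ is almost surely finite under model $0$, the right side tends to $\mathrm P_0(A)>0$. This is a contradiction.
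\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mh}]
By \eqref{eq:model}, $P_\sigma$ accepts a proposal with probability $\bar\alpha(\rex)$, where $\bar\alpha(r)=\int\min(1,re^z)k_{2\sigma^2}(z)\,\rd z$. The identity $k_v(-z)=e^zk_v(z)$ gives $\bar\alpha(r)=r\bar\alpha(1/r)$, and hence reversibility. It also gives $\bar\alpha(1)=\varrho$. As in \citet{DPDK}, we use $\min(1,re^z)\geq\min(1,r)\min(1,e^z)$. With Jensen's inequality for the upper bound,
\[
\varrho\min(1,r)\leq\bar\alpha(r)\leq\min(1,r).
\]
Thus $\varrho\,\mathcal E(f,\Qex)\leq\mathcal E(f,P_\sigma)\leq\mathcal E(f,\Qex)$, which proves the bounds on the gap. The bound on the inefficiency follows from the variational formula for reversible kernels,
\[
\mathrm{var}_\pi(h)\{1+\IF(h,P)\}=\sup_{f\in L^2(\pi)}\{4\,\mathrm{cov}_\pi(h,f)-2\,\mathcal E(f,P)\};
\]
see, for example, equation (8) of \citet{Sherlock}.

For (ii), the case $\rex=0$ can be recognized from the prior and proposal, and the move is then rejected. Otherwise put $x=\log\rex$. Two estimates with $\sigma^2=1/2$ give a variable with law $\mathcal N(x,1)$. Use independent such variables as increments over unit time intervals, and interpolate by independent Brownian bridges. The result is a Brownian motion with drift $x$, started at zero. It leaves $(-1/2,1/2)$ through the upper endpoint with probability $e^x/(1+e^x)$, and we accept in that case. The mean exit time is $\tanh(x/2)/(2x)\leq1/4$, with value $1/4$ at $x=0$. At most $5/4$ increments are therefore needed on average.
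\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ar}]
For $r\geq0$, let $\underline\psi(r)=\inf_{|z|\leq r}\psi(z)>0$. Put $r_0=\sup_C|F|$, and write $|C|$ for the volume of $C$. Condition (i) holds with $\kappa=\underline g\,|C|\,\underline\psi(1+r_0)$.

Choose $r_1$ such that $\overline g(z)\leq\kappa/8$ for $|z|>r_1$. For $x'\in C$,
\[
K_t(x,A)\leq\sup\psi\int_{A\cap\{|z|\leq r_1\}}g_t(z)\,\rd z+\frac\kappa8
\leq\frac{\sup\psi}{\underline\psi(r_0+r_1)}K_t(x',A)+\frac\kappa8 .
\]
This gives (ii) whenever $D\geq\sup\psi/\underline\psi(r_0+r_1)$.

Choose $r_2$ such that $\int_{|z|>r_2}\psi(z)\,\rd z\leq\kappa/8$. If $|F(x)|>r_1+r_2$, then $K_t(x,\X)\leq\kappa/4$. Otherwise $K_t(x,C)\geq\kappa_1$, where $\kappa_1=\underline g\,|C|\,\underline\psi(1+r_1+r_2)$. As $K_t(x,\X)\leq1$, condition (iii) holds whenever $D\geq1/\kappa_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
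Weighting $\lambda_{t-1}$ by $g_t$ and normalizing gives $\lambda_t$, which $M_{t+1}$ preserves. The likelihood is therefore $\prod_t\lambda_{t-1}(g_t)$, and this product telescopes to $L(\theta)$.

Any two values of $g_t$ have ratio at most $2$, so the required bound holds for $\beta_T$. Suppose that $\beta_{t+1}$ takes values in $[m,3m]$ for some $m>0$. Then $M_{t+1}\beta_{t+1}\geq m$, and any two of its values differ by at most $2m/4$, so their ratio is at most $3/2$. Any two values of $\beta_t=g_tM_{t+1}\beta_{t+1}$ thus have ratio at most $3$.
\end{proof}

\end{document}
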